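# How many simulations does it take to verify that a Markov chain is aggregatable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bittracher and Schütte showed that a lumpable and deflatable Markov chain with aggregates of comparable size can be aggregated from a number of columns that is independent of its number $N$ of states. We study the cost of checking this hypothesis by simulating transitions from adaptively chosen states. Suppose that there are at most $R$ aggregates, each containing at least a fixed fraction of the states, and that $R$ and the (sufficiently small) tolerances are fixed. Up to logarithmic factors, the optimal number of simulations is $N^{2/3}$ if the reduced matrix is well conditioned, $N^{4/5}$ if its columns are only required to be separated and $R\ge 8$, and $N^{4k/(4k+1)}$ if up to $k$ aggregates may have nearly the same column and $R\ge k+7$. With no condition on the reduced matrix, the exponent lies between $1-1/(4R-5)$ and $1-1/(4R-3)$. The lower bounds use exactly lumpable chains with at most eight distinct columns, so they are caused by deflatability.

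## 1. Introduction

Large Markov chains are often available only through a simulator, which returns a random successor of a given state. Reducing such a chain with little data requires a structural assumption.

Bittracher and Schütte [4] identified a particularly effective one. They call a chain *aggregatable* if it is lumpable and also *deflatable*, which means that the position at which it arrives in an aggregate does not depend on where it came from. For aggregates of similar size, their algorithm needs only a bounded number of random columns of the transition matrix. The assumption itself is left unchecked, as they state explicitly in their application to traffic data [4, Section 4.3]. A gap in the singular values does not certify it, since a matrix with few distinct columns need not be deflatable [4, Remark 2.4]. They also point out that in large systems there are too few simulations to resolve even one column [4, Section 5].

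In this article we ask how far the savings of [4] extend to an algorithm that pays for each simulation and must notice when the assumption fails badly. The cost of such a verification turns out to be sublinear in $N$, but its exponent tends to one as the number of aggregates grows. We determine the exponent exactly under several conditions on the reduced matrix.

The exponents arise because deflatability is a statement about *rows* within an aggregate, whereas membership in an aggregate has to be read off from a state's *column*. With a budget of $T$ simulations, recognizing one column costs about $(N/T)^2$ simulations. When columns are separated, about $(N/T)^2$ states have to be recognized. Equating the product with $T$ gives $T=N^{4/5}$.

The main contribution is the proof that no adaptive strategy does better. It combines a moment-matching construction with a lower bound for detecting a small bias in hidden signs from noisy pairwise comparisons.

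Section 2 states the problem and the results and compares them with earlier work. Section 3 derives the verification algorithm, and Section 4 constructs chains that are hard to verify. Section 5 contains the conclusions. The bound for noisy comparisons is proved in Appendix A.

### Notation

As in [4], transition matrices are column-stochastic and $[N]=\{1,\dots,N\}$. The $j$-th column of $P$ is $P_j$, and $\|\cdot\|_1$ of a matrix is its largest absolute column sum. A *ray* is the set of nonnegative multiples of a vector. Asymptotic notation refers to $N\to\infty$, and "with high probability" means with probability $1-o(1)$. Constants $c,C>0$ may depend on the fixed parameters $R,\theta,\delta$ and may change between occurrences.

## 2. The verification problem

### 2.1. Aggregatable chains and verifiers

By [4, Proposition 2.6], an aggregatable matrix with aggregates $\Omega_1,\dots,\Omega_{R'}$ has the form
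$$P=\Pi\widehat P\Lambda .$$
The columns of $\Pi$ are distributions $\pi_r$ supported in $\Omega_r$, the rows of $\Lambda$ are the indicators of the $\Omega_r$, and $\widehat P$ is the reduced transition matrix. Aggregatability is equivalent to the following two conditions.

- **(A1)** Columns indexed by the same aggregate are equal.
- **(A2)** Rows indexed by the same aggregate lie on a common ray.

Indeed, given (A1) and (A2), take $\pi_r(i)$ to be the share of row $i$ in the sum of the rows of $\Omega_r$, choosing $\pi_r$ arbitrarily if that sum is zero. The $\ell^1$ distance between two columns of $P$ equals the distance between the corresponding columns of $\widehat P$.

**Definition 2.1.** Fix $R\ge2$ and $\theta\in(0,1)$. Let $\mathcal A$ be the class of aggregatable matrices with at most $R$ aggregates, each containing at least $\theta N$ states. We consider two kinds of subclass.

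- For $1\le k\le R$, the class $\mathcal A_k$ requires that each column of $\widehat P$ is at $\ell^1$ distance less than $\theta$ from at most $k$ columns, itself included.
- The class $\mathcal W$ requires that $\widehat P$ is invertible with $\|\widehat P^{-1}\|_1\le1/\theta$.

Thus $\mathcal A_1$ consists of the chains with separated columns, and $\mathcal A_R=\mathcal A$. The size condition corresponds to the standing assumption of [4, Section 3.1.1].

A single corrupted column cannot be found with $o(N)$ simulations, so we measure violations by the mean column distance:
$$\operatorname{dist}_R(P)=\inf_Q\frac1N\sum_{j=1}^N\|P_j-Q_j\|_1 .$$
Here $Q$ ranges over *all* aggregatable matrices with at most $R$ aggregates.

**Definition 2.2.** A *simulation from $j$* returns an independent sample from $P_j$. Fix $\delta\in(0,1)$. A *verifier* for a class $\mathcal P$ runs simulations from adaptively chosen states. It must accept each $P\in\mathcal P$ with probability at least $2/3$, and reject each transition matrix with $\operatorname{dist}_R(P)\ge\delta$ with probability at least $2/3$. We write $S(\mathcal P)$ for the least worst-case number of simulations of a verifier.

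### 2.2. The cost of verification

**Theorem 2.3.** *Fix $R\ge2$, $1\le k\le R$ and $\theta,\delta\in(0,1)$, and put $k'=\min(k,R-1)$. Then*
$$S(\mathcal A_k)=O\big(N^{4k'/(4k'+1)}\log^6N\big),\qquad S(\mathcal W)=O\big(N^{2/3}\log^6N\big).$$

**Theorem 2.4.** *For every $R\ge2$ there are $\theta_0,\delta_0>0$ such that, for fixed $\theta\le\theta_0$ and $\delta\le\delta_0$,*

*(a) $S(\mathcal A_k)=\Omega\big((N^{4k}/\log N)^{1/(4k+1)}\big)$ whenever $R\ge k+7$;*

*(b) $S(\mathcal A)=\Omega\big(N^{1-1/(4R-5)}\big)$;*

*(c) $S(\mathcal W)=\Omega(N^{2/3})$.*

*These bounds remain true if $P$ is promised to have at most eight distinct columns in (a), and at most two in (b) and (c).*

The resulting exponents of $N$ are as follows.

| Reduced matrix | Range of $R$ | Exponent |
|---|---|---|
| well conditioned | $R\ge2$ | $2/3$ |
| separated columns | $R\ge8$ | $4/5$ |
| at most $k$ nearby columns | $R\ge k+7$ | $4k/(4k+1)$ |
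| arbitrary | $R\ge2$ | between $1-\frac1{4R-5}$ and $1-\frac1{4R-3}$ |

### 2.3. Comparison to other testing and estimation problems

Work on low-rank and block Markov chains [11, 16] assumes the structure and estimates the matrix or the partition, using at least linearly many transitions. Identity testing [14] compares a chain with one known reference chain. We know of no earlier bounds on the number of simulations needed to verify aggregatability.

If an aggregate is known, deflatability asks whether several distributions on it coincide. This is closeness testing, whose cost is $\Theta(N^{2/3})$ [2, 6, 13]. Theorem 2.4(c) is essentially that known lower bound and is included for completeness. From this literature we also take the masking of light states by heavy ones [2, 13] and the splitting of heavy states [8]. Gauss quadrature is a standard source of distributions with matching moments, see for example [15].

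The closest work is that of Black and Ye [5]. They show that closeness testing with $T$ contaminated samples needs about $(N/T)^2$ calls to an exact oracle that labels samples. The cost of recognizing a column is a likelihood-free testing problem in the sense of Gerber and Polyanskiy [9]. These two trade-offs suggest the exponent $4/5$, but their lower bounds cannot be multiplied. A verifier may collect a little information about many states, compare unlabelled states with each other, and follow trajectories. Section 4 accounts for all such strategies.

## 3. A probabilistic verification algorithm

Throughout this section $\lambda=\log N$, the integer $T$ satisfies $\lambda^4N^{2/3}\le T=o(N)$, and $\eta=T/N$. We put $d=2k'$, with $k'=1$ for the class $\mathcal W$. Fix $\varepsilon>0$ with $6\varepsilon<\theta^2$ and $10\varepsilon\le\delta^2/16$. It suffices to bound the expected number of simulations, since we may stop at one hundred times that bound.

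### 3.1. Reference columns and two tests

As in [4], draw $J=\lceil\theta^{-1}\log(20R)\rceil$ uniform reference states $j_1,\dots,j_J$. For $P\in\mathcal A$ they meet every aggregate with probability at least $0.95$. We assume this event whenever we prove acceptance.

Run $T$ simulations from each reference state. Following [8], split each state into one more *cell* than the number of times it was observed. From now on, each simulation result is sent to a uniform cell of the resulting state, and columns are regarded as distributions on cells. This preserves $\ell^1$ distances, and there are at most $2N$ cells.

Put $p_a=P_{j_a}$, and let $\hat p_a$ be the empirical distribution of $T$ fresh samples from $p_a$. With high probability, for all $a,b\in[J]$,
$$\|p_a\|_\infty,\ \|\hat p_a\|_\infty=O(\lambda/T),\qquad \langle p_b,\hat p_a-p_a\rangle=o(1/N).\tag{1}$$
To see this, note that by Chernoff's bound every state of mass at least $16\lambda/T$ is observed at least half as often as expected. This bounds $p_a$, and a second Chernoff bound handles $\hat p_a$. The inner product has mean zero and standard deviation $O(\lambda T^{-3/2})=o(1/N)$. We condition on (1).

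Sections 3.2 and 3.3 will construct a set $\mathcal C\subset[J]$ of *classes* and a function $\psi:[N]\to\mathcal C$. Each value $\psi(i)$ is computed from the reference data and a private list of simulations belonging to $i$. We regard all lists as drawn in advance and pay only for the entries that are read. Thus $\psi$ is a fixed function during the two tests below. Cells inherit the class of their state.

**Column test.** For $\lceil40/\delta\rceil$ fresh uniform states $j$, estimate $D_j=\|P_j-p_{\psi(j)}\|_2^2$ by
$$\widehat D_j=T^{-2}\langle X-Y,\,X'-Y'\rangle .$$
Here $X,X'$ and $Y,Y'$ are independent Poisson count vectors with means $TP_j$ and $Tp_{\psi(j)}$. Reject if some $\widehat D_j$ exceeds $4\varepsilon/N$.

The estimate is unbiased. Write $p=P_j$ and $q=p_{\psi(j)}$. Using $p+q\le2q+|p-q|$ and (1), its variance is
$$\sum_u\Big(\frac{(p_u+q_u)^2}{T^2}+\frac{2(p_u+q_u)(p_u-q_u)^2}{T}\Big)
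=O\Big(\frac{\lambda}{T^3}+\frac{\lambda D_j}{T^2}+\frac{D_j^{3/2}}T\Big)=o\big((D_j+1/N)^2\big).\tag{2}$$

**Row test.** For a cell $u$, put $x_u=(p_a(u))_{a\le J}$ and $y_u=T\|x_u\|_1$. Then $y_u=O(\lambda)$ and $\sum_uy_u=JT$.

A *ray system* $v$ assigns probability vectors $v_{a,1},\dots,v_{a,k'}\in\mathbb R^J$ to each class $a$. Repetitions are allowed, and there must be at most $R$ distinct pairs $(a,v_{a,l})$. Define
$$\Phi(v)=\sum_u\prod_{l=1}^{k'}\big\|x_u-\|x_u\|_1\,v_{\psi(u),l}\big\|_2^2 .$$
This is a linear combination, with bounded coefficients, of the finitely many moments $\sum_{u:\psi(u)=a}x_u^\alpha$ with $|\alpha|=d$.

To estimate these moments, draw independent Poisson count vectors $X_u$ with means $Tx_u$. This takes $O(T)$ expected simulations. Each cell with $\|X_u\|_1\ge2$ is *selected* independently with a probability $\rho_u$ specified later, and its class is computed. With $(X)_\alpha$ denoting the product of falling factorials, an unbiased estimator is
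$$T^{-d}\sum_{u\text{ selected},\ \psi(u)=a}(X_u)_\alpha/\rho_u .$$
Let $\widehat\Phi$ be the resulting estimate of $\Phi$. The test accepts if $\widehat\Phi(v)\le N^{1-d}/\lambda$ for some ray system $v$.

Since $\mathbb E(X_u)_\alpha^2\le C(y_u^d+y_u^{2d})\le C\lambda^{2d-2}y_u^2$, each estimator has variance $O(T^{-2d}\lambda^{2d-2}V)$, where
$$V=\sum_u y_u^2/\rho_u .$$
Consequently $\sup_v|\widehat\Phi(v)-\Phi(v)|\le N^{1-d}/\lambda$ with high probability, provided that
$$\lambda^d\sqrt V=o(T\eta^{d-1}).\tag{3}$$

> **Algorithm 3.1** Verification of aggregatability.
>
> 1. Draw the reference states, split the states into cells, and compute the $\hat p_a$.
> 2. Set up the class function $\psi$.
> 3. Run the column test, and reject if it fails.
> 4. If there is only one class, accept. Otherwise return the result of the row test.

**Lemma 3.1.** *Assume (1) and (3).*

*(a) If $\operatorname{dist}_R(P)\ge\delta$, then Steps 3 and 4 reject with probability at least $0.99-o(1)$, whatever $\psi$ is.*

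*(b) Suppose that $P\in\mathcal A$, that $D_j\le3\varepsilon/N$ for all $j$, and that each class is a nonempty union of aggregates. If there are several classes, suppose also that each contains at most $k'$ aggregates. Then Steps 3 and 4 accept with high probability.*

*Proof.* In (b), the column test passes by (2). If the row test is run, (A2) provides a ray system with $\Phi(v)=0$.

For (a), suppose first that more than a fraction $\delta/8$ of the states have $D_j>5\varepsilon/N$. By (2), the column test then rejects with probability at least $1-e^{-5}-o(1)$.

Otherwise, by Cauchy–Schwarz, the matrix with columns $p_{\psi(j)}$ has mean column distance at most $\sqrt{10\varepsilon}+\delta/4\le\delta/2$ from $P$. With one class this matrix would be aggregatable, so there are several classes. It remains to exclude a ray system with $\Phi(v)\le2N^{1-d}/\lambda$.

Given such a system, replace each $x_u$ by the nearest vector $x'_u=\|x_u\|_1v_{\psi(u),l}$, making the same choice for all cells of a state. Hölder's inequality gives
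$$\sum_u\|x_u-x'_u\|_2\le(2N)^{1-1/d}\,\Phi(v)^{1/d}=o(1).$$
So each reference column changes by $o(1)$ in $\ell^1$, also after renormalization. Give state $j$ the modified column number $\psi(j)$. The resulting matrix satisfies (A1) and (A2) for the partition by class and chosen ray, which has at most $R$ parts. Hence $\operatorname{dist}_R(P)\le\delta/2+o(1)$, a contradiction. ∎

### 3.2. Chains with at most $k$ nearby columns

*Proof of Theorem 2.3 for $\mathcal A_k$.* Take $T=\lceil\lambda^2N^{2d/(2d+1)}\rceil$ and put $g(i)=(\langle P_i,\hat p_a\rangle)_{a\le J}$. Let $\tilde g(i)$ be the average of $(\hat p_a(u))_a$ over the results $u$ of $m=\lceil\lambda^4\eta^{-2}\rceil$ simulations from $i$. By (1), Hoeffding's inequality and a union bound, with high probability
$$\max_i\|\tilde g(i)-g(i)\|_\infty=O\big(\lambda^{3/2}/(T\sqrt m)\big)=o(1/N).\tag{4}$$

Partition $\mathbb R^J$ into cubes of side $\varepsilon/N$, with a uniformly random shift. For each cube that contains some $\tilde g(j_a)$, put one such index $a$ into $\mathcal C$. Let $\psi(i)$ be the index whose cube contains $\tilde g(i)$, or a fixed class if there is none.

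Choose $\rho_u=\eta^2$. Then $V=O(\lambda T/\eta^2)$, and (3) follows from $T\eta^{2d}\ge\lambda^{4d+2}$. The expected number of selected cells is at most $\eta^2JT$. The expected cost is therefore $O(\lambda^4T)$, as claimed.

It remains to check the hypotheses of Lemma 3.1(b) for $P\in\mathcal A_k$. The function $g$ takes at most $R$ values. With high probability none of them lies within the error (4) of a cube boundary, so $\psi$ is constant on aggregates. Each column $P_j$ equals some $p_b$, and for $a=\psi(j)$ we obtain from (1)
$$D_j=\langle p_a-p_b,p_a\rangle+\langle p_b-p_a,p_b\rangle\le2\varepsilon/N+o(1/N)\le3\varepsilon/N .$$
Thus $\|P_j-p_a\|_1\le\sqrt{6\varepsilon}<\theta$, and each class contains at most $k$ aggregates. All classes are nonempty, so if there are several, each also contains at most $R-1$ aggregates. ∎

### 3.3. Well-conditioned chains

If $\widehat P$ is well conditioned, an aggregate that produces many repeated observations is also cheap to recognize. We exploit this by stopping the classification early.

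*Proof of Theorem 2.3 for $\mathcal W$.* Take $T=\lceil\lambda^4N^{2/3}\rceil$ and $d=2$. Define
$$G(i)=\big(\langle (P^t)_i,\hat p_a\rangle\big)_{1\le t\le R,\ a\le J}.$$
Let $G_m(i)$ be its empirical version from the first $m$ trajectories of length $R$ in the list of $i$. The *level* $m$ runs through $1,4,16,\dots,m_*$, where $m_*$ is the first power of four that is at least $\lambda^4\eta^{-2}$. Note that $m_*\le T$. As in (4), with high probability, for all $i$ and all levels,
$$\|G_m(i)-G(i)\|_\infty\le e_m:=C\lambda^{3/2}/(T\sqrt m),\qquad e_{m_*}=o(1/N).$$

Let $\mathcal C$ be a maximal set of indices whose vectors $G_{m_*}(j_a)$ are pairwise more than $2e_{m_*}$ apart. To classify $i$, stop at the first level $m=m_i$ at which exactly one $a\in\mathcal C$ satisfies $\|G_m(i)-G_{m_*}(j_a)\|_\infty\le2e_m$, and put $\psi(i)=a$. If this never happens, put $m_i=m_*$ and use a fixed class. For a cell $u$ of state $i$ we write $m_u=m_i$.

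In the row test, draw a uniform $U\in(0,1)$ for each cell with $\|X_u\|_1\ge2$, and run its classification only through the levels $m\le U^{-2}$. Select the cell if the classification finishes. Thus $\rho_u=m_u^{-1/2}$.

Charge each such cell the last level that was run. Its expected charge lies between $\sqrt{m_u}$ and $2\sqrt{m_u}$. Moreover, $cy_u^2/\lambda^2\le\mathbb P[\|X_u\|_1\ge2]\le y_u^2$. The total charge $K$ therefore satisfies
$$cV/\lambda^2\le\mathbb EK\le2V,\qquad\operatorname{Var}K\le T\,\mathbb EK .$$
We reject as soon as the charge exceeds $\lambda^2T$, so the expected cost is $O(\lambda^2T)$. If $V\ge\lambda^5T$, this rejection occurs with high probability by Chebyshev's inequality. If $V<\lambda^5T$, then (3) holds. In both cases a chain with $\operatorname{dist}_R(P)\ge\delta$ is rejected with probability at least $0.99-o(1)$.

Now let $P\in\mathcal W$, and put $s_r=\|\pi_r\|_2^2$, computed on cells. Each $\pi_r$ is a combination of the $p_a$ with bounded coefficients, taken from $\widehat P^{-1}$. In particular $1/(2N)\le s_r=O(\lambda/T)$. For $i\in\Omega_{r'}$,
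$$\langle(P^t)_i,\pi_r\rangle=s_r(\widehat P^t)_{rr'} .$$
Since $|\det\widehat P|\ge\theta^R$, the Cayley–Hamilton theorem writes the identity matrix as a bounded combination of $\widehat P,\dots,\widehat P^R$. Each $(P^t)_i$ is a mixture of reference columns. So by (1), $s_r\mathbb 1_{\Omega_r}(i)$ is a bounded linear function of $G(i)$, up to an error $o(1/N)$. It follows that
$$\|G(i)-G(i')\|_\infty\ge cs_r\qquad(i\in\Omega_r,\ i'\notin\Omega_r).$$

As $G$ is constant on aggregates, $\mathcal C$ contains exactly one representative of each aggregate. For $i\in\Omega_r$ the correct representative always passes the comparison, and all others fail once $4e_m<cs_r$. Hence the classes are the aggregates, all $D_j$ vanish, and $\sqrt{m_i}=O(\lambda^{3/2}/(Ts_r))$ on $\Omega_r$. Since $y_u\le JT\pi_r(u)$ on $\Omega_r$,
$$V\le C\sum_rT^2s_r\cdot\frac{\lambda^{3/2}}{Ts_r}=O(\lambda^{3/2}T).$$
Thus $K\le\lambda^2T$ with high probability, and Lemma 3.1(b) applies. ∎

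## 4. Chains that are hard to verify

We construct random chains under two hypotheses $h\in\{0,1\}$. They are aggregatable for $h=0$ and far from aggregatable for $h=1$. In this section $n$ is proportional to $N$, the integer $T\to\infty$ satisfies $T\le n^{1-c}$, and $\eta=T/n$.

### 4.1. Two laws with equal moments

Fix $1\le k\le R-1$. Let $\nu$ be uniform on $R+1$ points of $(0,\frac12)$, and let $\gamma$ be its $k$-point Gauss rule. Thus $\gamma$ is a probability measure on $k$ points of $(0,\frac12)$ with the same moments as $\nu$ up to degree $2k-1$.

Define two laws $\mu_0,\mu_1$ for a pair $(\xi,\sigma)\in(0,1)^2\times\{\pm1\}$. In both the sign $\sigma$ is fair, and $\xi$ is chosen as follows.

| | $\sigma=+1$: $\ \xi=(t,t+\frac12)$ | $\sigma=-1$: $\ \xi=(t,t)$ |
|---|---|---|
| $\mu_0$ | $t\sim\gamma$ | $t\sim\nu$ |
| $\mu_1$ | $t\sim\nu$ | $t\sim\gamma$ |

For each sign separately, the moments of $\xi$ agree up to degree $2k-1$. If the sign is ignored, they agree up to degree $2k$, because $F(t,t+\frac12)-F(t,t)$ has degree at most $2k-1$ whenever the polynomial $F$ has degree at most $2k$.

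Let $A$ be a set of $n$ states. Independently, each $i\in A$ is

- *light* with probability $1-\eta$, in which case $(\xi_i,\sigma_i)\sim\mu_h$ and $x_i=\xi_i/n$;
- *heavy* with probability $\eta$, in which case $(\xi_i,\sigma_i)\sim\mu_0$ and $x_i=\xi_i/T$.

Let $f_1,f_2$ be the distributions on $A$ proportional to the two coordinates of the $x_i$. Their normalizing sums converge in probability to positive constants.

Let $Z_i$ be a pair of independent Poisson counts with means $Tx_i$, and put $Z=(Z_i)_{i\in A}$. Listed in random order, these counts give independent samples from $f_1$ and $f_2$. With high probability there are at least $cT$ of each.

In the *one-sided variant* of this construction, both $\mu_0$ and $\mu_1$ are conditioned on $\sigma=+1$.

**Lemma 4.1.** *The two laws of $Z$ have total variation distance $O(\sqrt{T\eta^{4k}})$. Given $Z$, the signs are independent, each takes both values with positive probability, and these probabilities under the two hypotheses have ratio $1+O(\eta^{2k-1})$, uniformly in $Z$. In the one-sided variant, the two laws of $Z$ have distance $O(\sqrt{T\eta^{4k-2}})$.*

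*Proof.* Put $\varphi_h(z,s)=\mathbb P_h[Z_i=z,\sigma_i=s]$. The heavy states alone give
$$\varphi_h(z,s)\ge\eta\,c^{|z|+1}/z!\,.$$
The difference between the hypotheses is
$$(\varphi_1-\varphi_0)(z,s)=(1-\eta)\frac{\eta^{|z|}}{z!}\int\xi^ze^{-\eta\|\xi\|_1}\mathbb 1_{\{\sigma=s\}}\,d(\mu_1-\mu_0).$$
Expanding the exponential and using the matching moments, we obtain
$$|(\varphi_1-\varphi_0)(z,s)|\le\frac{C\eta^{\max(|z|,2k)}}{z!},\qquad
\Big|\sum_s(\varphi_1-\varphi_0)(z,s)\Big|\le\frac{C\eta^{\max(|z|,2k+1)}}{z!}.$$

For $\eta\le c$, the first bound gives $\varphi_1/\varphi_0=1+O(\eta^{2k-1})$ uniformly, and hence the claim about the signs. The second shows that the laws of $Z_i$ have $\chi^2$ divergence $O(\eta^{4k+1})$. So the laws of $Z$ have relative entropy $O(n\eta^{4k+1})=O(T\eta^{4k})$, and Pinsker's inequality applies. In the one-sided variant we use the first bound instead and obtain relative entropy $O(n\eta^{4k-1})$. ∎

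**Lemma 4.2.** *Let $h=1$, in either variant. Suppose that for $a=1,2$ at least $N/4$ columns of $P$ restrict to $c_af_a$ on $A$, where $c_a\in[\frac13,1]$. Then $\operatorname{dist}_R(P)\ge\delta_0(R)>0$ with high probability.*

*Proof.* Let $Q$ be aggregatable with at most $R$ aggregates, at mean column distance $\delta'$ from $P$. From each of the two groups choose a column on which the error is at most $4\delta'$. Restricted to these two columns, the rows of $Q$ lie on $R$ rays in the plane.

The corresponding rows of $P$ at the light states with sign $+1$ take $R+1$ values. With high probability each value occurs $\Omega(n)$ times and has norm $\Omega(1/n)$, and the angles between the values are bounded below. One of the values is therefore at distance $\Omega(1/n)$ from all $R$ rays. Summing over its occurrences gives $8\delta'=\Omega(1)$. ∎

### 4.2. Chains with two columns

*Proof of Theorem 2.4(b) and (c).* Use the one-sided variant with $n=\lfloor N/2\rfloor$. States of $A$ have column $f_1$. The column of every other state is the equal mixture of $f_2$ and the uniform distribution on $[N]\setminus A$.

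For $h=0$ there are $k$ aggregates in $A$, one for each ray, and one outside $A$. With high probability all have linear size. If $k=1$, then
$$\widehat P=\begin{pmatrix}1&1/2\\0&1/2\end{pmatrix},\qquad\|\widehat P^{-1}\|_1=3 .$$
For $h=1$, Lemma 4.2 applies.

With high probability, $cT$ simulations can be answered from $Z$. By Lemma 4.1 they cannot separate the hypotheses when $T$ is a small multiple of $n^{(4k-2)/(4k-1)}$. Taking $k=R-1$ proves (b), and taking $k=1$ proves (c). ∎

### 4.3. Chains with hidden columns

To gain from the additional matching moment, we must make the signs expensive to read. Divide the states into known sets $A,B,E$ with $|A|=|B|=n=\lfloor N/3\rfloor$, and use the construction of Section 4.1 on $A$. All further choices are independent.

Each $u\in B$ has a fair sign $\sigma_u$ and a weight $w_u$. It is *light* with probability $\frac12$, in which case $w_u=1/n$. It is *heavy* with probability $\eta$, in which case $w_u=1/T$. Otherwise $w_u=0$. Its *kind* $\kappa_u$ is $+1$ if it is light and $-1$ otherwise. Each $v\in E$ has a fair kind $\kappa_v\in\{\pm1\}$.

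For $s=\pm1$, define distributions on $B$ and $E$ by
$$q_s(u)\propto w_u\big(1+s\sigma_u\mathbb 1_{\{u\text{ light}\}}\big),\qquad e_s(v)\propto1+s\kappa_v .$$
These are well defined with high probability. The columns of the chain are
$$P_j=\begin{cases}q_{\sigma_j},&j\in A,\\[2pt] \frac13(f_1+q_{\sigma_j}+e_{\kappa_j}),&j\in B,\\[2pt] \frac12(f_2+e_{\kappa_j}),&j\in E.\end{cases}\tag{5}$$

There are eight distinct columns, and with high probability they are at least $1/5$ apart. Indeed, the three cases in (5) give different masses to $B$, and $e_+$ and $e_-$ have disjoint supports. Moreover $q_+$ gives mass $\frac13+o(1)$ to a set on which $q_-$ vanishes.

For $h=0$, partition $A$ by ray, $B$ by sign and kind, and $E$ by kind. This gives $(k+1)+4+2=k+7$ parts satisfying (A1) and (A2), all of linear size with high probability. Only the $k$ parts of $A$ with sign $+1$ share a column. Hence $P\in\mathcal A_k$ with high probability if $R\ge k+7$ and $\theta$ is small. For $h=1$, Lemma 4.2 applies.

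### 4.4. Reduction to noisy comparisons

Consider hidden signs $\sigma_1,\dots,\sigma_n$, together with the known sign $\sigma_0=1$. A *look* reveals one sign. A *comparison of bias $\beta$* between $i$ and $j$ returns a fresh random sign with mean $\beta\sigma_i\sigma_j$.

**Lemma 4.3.** *Suppose that under hypothesis $h$ the signs are independent with laws $p_i^h$ of full support, and that $|p_i^1(s)/p_i^0(s)-1|\le\Delta\le\frac12$. Let $n$ be sufficiently large, $0<\beta\le1/\log n$ and $D\ge\max(1,T\beta^2)$. If an adaptive algorithm makes at most $T$ comparisons and $D$ looks, then its acceptance probabilities under the two hypotheses differ by $O(\Delta\sqrt{D\log n})$.*

*Proof.* See Appendix A. ∎

This is a bound for a version of the coin problem, which is closely tied to first-level Fourier coefficients [1]. Girish, Tal and Wu [10] bound such coefficients for exact parity queries and for noisy queries to single bits. Lemma 4.3 treats noisy parities of pairs, under which the posterior is no longer a product measure.

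**Proposition 4.4.** *Assume $T\eta^2\ge1$. Every algorithm that uses at most $cT$ simulations of (5) can be imitated by one that receives $Z$ and makes at most $T$ comparisons of bias $4\eta$ and $CT\eta^2$ looks, all on the signs of $A$. Under each hypothesis, the acceptance probability changes by at most $0.01+o(1)$.*

*Proof.* **Step 1: replacing simulations by trials.** A simulation from $j$ first chooses a component of (5). Samples from $f_1,f_2$ are taken from $Z$. The other components are sampled by repeating trials with *start state* $j$ until the answer is $+1$, and returning the state produced by that trial.

An *$E$-trial* produces a uniform $v\in E$ and the answer $\kappa_j\kappa_v$.

For the *$B$-trials*, give each $u\in B$ a Poisson process of *hits* on $[0,1]$ with rate $Tw_u$. A trial produces the state $u$ of the next hit. Its answer is $\sigma_j\sigma_u$ if $u$ is light, and a fresh fair sign otherwise.

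These are exact rejection samplers for $e_{\kappa_j}$ and $q_{\sigma_j}$. Abort after $T$ trials, or if the hits or the samples in $Z$ run out. With high probability, each trial succeeds with probability $\frac12+o(1)$ and there are $(\frac32+o(1))T$ hits. So for small $c$, aborting has probability $o(1)$. The next three steps reproduce this trial experiment exactly.

**Step 2: removing the $E$-trials.** For every state of $E$ that has occurred, store its kind either as a known value or as $\pm\kappa_u$ with $u\in B$. If a new state of $E$ is used as a start state, draw its kind. If a trial from $j$ produces a new state $v$, answer with a fair sign $y$ and store $\kappa_v=y\kappa_j$.

A trial produces an old state with probability at most $2T/n$. In that case we evaluate both stored expressions, using at most two exact *kind queries* to $B$. The expected number of kind queries is at most $4T\eta$.

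**Step 3: expressing the $B$-trials through signs.** Draw all hits in advance from their marginal law. Given the hits, the kinds in $B$ are independent, and a state with $m\ge1$ hits is light with probability
$$\frac{e^{-\eta}\eta^m}{e^{-\eta}\eta^m+2\eta/e}\le2\eta^{m-1}.$$
Draw the kinds of all states except those with exactly two hits.

A hit on a state known not to be light is answered by a fair sign. A hit on a known light state with at least two hits is answered by two looks. Call a light state with exactly one hit *single*. Its hit requires the exact product $\sigma_j\sigma_u$, an operation that we call a *link*.

Now let $u$ have two hits and unknown kind, and let $p\le2\eta$ be its initial probability of being light. Condition on all signs. The first answer $y_1$, in a trial from $j$, has mean $p\sigma_j\sigma_u$. After it, $u$ is light with probability $p(1+y_1\sigma_j\sigma_u)/(1+p)$. The second answer, in a trial from $j'$, therefore has mean
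$$\frac p{1+p}\big(\sigma_{j'}\sigma_u+y_1\sigma_j\sigma_{j'}\big).$$
Each answer can be generated by a random choice between comparisons of bias $4\eta$ and a fair sign. This uses at most one comparison per trial.

Suppose that the kind of such a state is queried. Given the signs and the previous answers, it is light with a probability $p'\le4p$ that depends on at most three signs. With probability $4p$, look at these signs and answer "light" with probability $p'/(4p)$. In all other cases answer "not light".

The expected number of hits on light states with at least three hits is at most $n\eta^3=T\eta^2$. A kind query leads to looks with probability at most $8\eta$, and then to at most seven of them, including those for later hits. So this step uses $O(T\eta^2)$ looks in expectation.

**Step 4: removing the links and the signs of $B$.** Draw the signs of all non-single states of $B$ at the start. The sign of a single state begins as an undrawn *free symbol*. At all times, each sign is stored as $\pm1$, as $\pm\sigma_i$ with $i\in A$, or as plus or minus a free symbol. The following rules keep the free symbols independent and fair, given the signs of $A$ and everything generated so far.

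- A look at a free symbol draws its value and costs nothing.
- A comparison that involves a free symbol is carried out as follows. With probability $4\eta$, look at both signs and return their product. Otherwise return a fair sign.
- At a link from $j$ to $u$, suppose that $\sigma_u$ is still free. If $\sigma_j$ is stored as $\pm\sigma_u$, draw this symbol and return the product. Otherwise return a fair sign $y$ and substitute $y\sigma_j$ for $\sigma_u$ everywhere.
- At a link from $j$ to $u$ where $\sigma_u$ has already been drawn, look at $\sigma_j$ and return the product.

All other looks and comparisons concern only constants and signs of $A$. Each look in the last rule can be charged to the earlier, cost-free look that drew $\sigma_u$, and no look is charged twice. It therefore remains to bound the looks caused by the second rule.

Define the *origin* of a state as follows. As long as the current state lies in $B$ and has been hit, pass to the start state of the trial that first hit it. If this ends at a state of $B$ that has not yet been hit, that state is the origin. The origin depends only on past trials. By induction over the links, a sign stored through the free symbol $\sigma_u$ belongs to a state with origin $u$. Since $u$ is single, it will be hit in the future.

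In the trial experiment, consider the moment just before a $B$-trial. Condition on all signs and kinds and on everything used so far. This fixes the origin of the start state, if there is one. A light origin will be hit with probability at most $\eta$. Any other origin can be hit only if it is heavy. That has probability at most $2\eta$, because the absence of earlier hits only makes it less likely.

Hence the expected number of $B$-trials whose start state is stored through a free symbol is at most $2T\eta$. A sign that is not stored through a free symbol never becomes so. Each trial contributes its start state to at most two comparisons, and the remaining signs in comparisons were drawn at the start. So the second rule causes $O(T\eta\cdot\eta)$ looks in expectation.

The expected number of looks at signs of $A$ is thus $O(T\eta^2)$. Stopping at one hundred times this bound completes the proof. ∎

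*Proof of Theorem 2.4(a).* Apply Proposition 4.4 to an algorithm with at most $cT$ simulations. Conditionally on $Z$, Lemma 4.3 applies with $\beta=4\eta$, $\Delta=O(\eta^{2k-1})$ and $D=O(T\eta^2)$. Together with Lemma 4.1, this bounds the difference of the acceptance probabilities by
$$0.02+o(1)+O\big(\sqrt{T\eta^{4k}}\big)+O\big(\eta^{2k-1}\sqrt{T\eta^2\log n}\big).$$
Let $T$ be a small multiple of $(n^{4k}/\log n)^{1/(4k+1)}$. Then $T\eta^2\to\infty$, and the difference is below $1/4$. By Section 4.3, a verifier would achieve a difference of at least $1/3-o(1)$. ∎

**Remark 4.5.** The reduced matrix of (5) is singular, but invertibility without a condition bound does not make verification cheaper. Replacing $P$ by $(1-\tau)P+\tau\Pi\Lambda$ changes the reduced matrix to $(1-\tau)\widehat P+\tau I$, which is invertible for some $\tau\le N^{-2}$. The law of any experiment with at most $N$ simulations changes by $o(1)$ in total variation.

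## 5. Conclusions

For a bounded number of aggregates of linear size, aggregatability can be verified with polynomially fewer simulations than there are states. However, the independence of $N$ achieved in [4] for the number of columns cannot extend to an algorithm that checks its own hypothesis by simulation. No exponent below one works for all $R$. For $R\ge8$, separated columns are also polynomially more expensive to verify than a well-conditioned reduced matrix.

**Future work.** We have not determined the exact exponent for the class $\mathcal A$, nor for $\mathcal A_k$ when $R<k+7$. Our verifiers are only guaranteed to accept exactly aggregatable chains. The lower bounds apply all the more to verifiers that must accept almost aggregatable chains, but need not be sharp for them. Finally, the hard chains are not reversible. For a reversible chain with positive stationary distribution, (A1) implies (A2) (compare [3, Proposition 3.7]), so verification under that promise is a different problem.

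## A. Proof of Lemma 4.3

We interpolate between the hypotheses and split the derivative of the acceptance probability into a martingale and a term supported on the revealed signs. The splitting uses a sign-flip identity in the spirit of Stein's method [7].

We need the matrix Freedman inequality [12, Theorem 1.2], in which $\|\cdot\|$ is the spectral norm. Let $Y_t$ be a martingale of symmetric $m\times m$ matrices with $Y_0=0$. Suppose that its increments have norm at most $a$ and its predictable quadratic variation has norm at most $v$. Then
$$\mathbb P\Big[\sup_t\lambda_{\max}(Y_t)\ge x\Big]\le m\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).\tag{6}$$

**Preparation.** We may assume that the algorithm is deterministic, never repeats a look, and never compares a sign with itself. Put $\ell=\log n$ and $H=\lfloor1/(\beta^2\ell)\rfloor$. Force the algorithm to look at a hidden sign as soon as that sign has taken part in $H$ comparisons. The set $U$ of signs that are ever looked at then satisfies
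$$|U|\le D+2T/H\le5D\ell .$$

If comparison $t$ is between $i$ and $j$ and has answer $y$, put $\chi_t=y\sigma_i\sigma_j$. Given the signs and the past, $\chi_t$ has mean $\beta$. Define
$$r_t=\frac{1-\beta\chi_t}{1+\beta\chi_t}=e^{-b\chi_t},\qquad b=\log\frac{1+\beta}{1-\beta}\le3\beta .$$
Then $r_t$ has conditional mean one, and $|r_t-1|\le4\beta$.

Let $\mathcal R_i$ be the record of the algorithm just before $\sigma_i$ is revealed, or the entire record if $i\notin U$. It determines whether $i\in U$. Let $L_i$ be the product of the $r_t$ over the comparisons in $\mathcal R_i$ that involve $i$. This is the factor by which the likelihood of $\mathcal R_i$ changes when $\sigma_i$ is flipped.

For distinct $i,j\in[n]$, let $K_{ij}=2b\sum_t\chi_t$, summed over the comparisons between $i$ and $j$ made before either is revealed. Put $K_{ii}=0$. Let $W$ be the maximum of $e^{\|K\|}$ and all partial products of all the $L_i$.

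**Lemma A.1.** *We have $\mathbb E[W^3\mid\sigma]=O(1)$, uniformly in $\sigma$.*

*Proof.* Replace $\chi_t$ by $\chi_t-\beta$ in the definition of $K$. This gives a matrix martingale with increments of norm at most $4b\le12/\ell$. Its predictable quadratic variation is diagonal, with entries at most $4b^2H\le36/\ell$. The removed drift has row sums at most $2b\beta H\le6/\ell$.

The partial sums of $\log L_i$ satisfy the same bounds as scalars. By (6) and a union bound,
$$\mathbb P[\log W\ge x+1\mid\sigma]\le3n^{1-x/80}\qquad(x\ge1)$$
for large $n$. Integrating this tail proves the claim. ∎

Now give the signs the laws $p_i^\tau=(1-\tau)p_i^0+\tau p_i^1$, where $\tau\in[0,1]$. Put
$$a_i=p_i^1(+1)-p_i^0(+1),\qquad s_i=\frac{a_i\sigma_i}{p_i^\tau(\sigma_i)},\qquad M_i=a_i\sigma_i(1-L_i).$$
Then $|a_i|\le\Delta$ and $|s_i|\le2\Delta$.

**Lemma A.2.** *Let $G$ be a function of $\sigma$ and $\mathcal R_i$. Let $G^{(i)}$ be its value when $\sigma_i$ is flipped and the record is kept. Then*
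$$\mathbb E[(s_i-M_i)G]=a_i\,\mathbb E\big[\sigma_iL_i(G-G^{(i)})\big].$$

*Proof.* Write $g_\pm=\mathbb E[G\mid\sigma_i=\pm1]$ and $p_\pm=p_i^\tau(\pm1)$. Then $\mathbb E[s_iG]=a_i(g_+-g_-)$ and $\mathbb E[\sigma_iG]=p_+g_+-p_-g_-$. Since $L_i$ is the likelihood ratio for flipping $\sigma_i$,
$$\mathbb E[\sigma_iL_iG^{(i)}]=p_+g_--p_-g_+ .$$
Hence $\mathbb E[s_iG]=a_i\mathbb E[\sigma_i(G-L_iG^{(i)})]$. Subtracting $\mathbb E[M_iG]$ gives the result. ∎

*Proof of Lemma 4.3.* Let $F$ be the indicator of acceptance, and put $\zeta_i=\mathbb 1_{\{i\in U\}}(s_i-M_i)$. The variable $F\mathbb 1_{\{i\notin U\}}$ is a function of $\mathcal R_i$ alone, so Lemma A.2 gives $\mathbb E[(s_i-M_i)F\mathbb 1_{\{i\notin U\}}]=0$. Therefore
$$\frac d{d\tau}\mathbb EF=\sum_i\mathbb E[s_iF]=\mathbb E\Big[F\sum_iM_i\Big]+\mathbb E\Big[F\sum_i\zeta_i\Big].\tag{7}$$

Given $\sigma$, the sum $\sum_iM_i$ is the final value of a martingale that starts at zero. A comparison changes at most two summands, so each increment has modulus at most $8\Delta\beta W$. By Lemma A.1,
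$$\mathbb E\Big(\sum_iM_i\Big)^2=O(\Delta^2\beta^2T)=O(\Delta^2D).$$

For the second sum, $|\zeta_i|\le3\Delta W\mathbb 1_{\{i\in U\}}$, and so $\sum_i\mathbb E\zeta_i^2=O(\Delta^2D\ell)$.

It remains to bound the mixed terms. Put $\alpha_i=\mathbb 1_{\{i\in U\}}a_i\sigma_iL_i$. For $i\ne j$, apply Lemma A.2 to
$$G=\zeta_j\,\mathbb 1_{\{i,j\in U,\ j\text{ is revealed before }i\}} .$$
On this event, flipping $\sigma_i$ multiplies $L_j$ by $e^{K_{ij}}$ and changes nothing else in $\zeta_j$. Thus $G-G^{(i)}=\alpha_j(1-e^{K_{ij}})$ there. Adding the identity for the opposite order of revelation yields
$$\mathbb E[\zeta_i\zeta_j]=\mathbb E\big[\alpha_i\alpha_j(1-e^{K_{ij}})\big].$$

The spectral norm is submultiplicative under entrywise products, because an entrywise product is a submatrix of the Kronecker product. The matrix with entries $e^{K_{ij}}-1$ therefore has norm at most $e^{\|K\|}-1\le W$, and its diagonal is zero. Consequently
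$$\Big|\sum_{i\ne j}\mathbb E[\zeta_i\zeta_j]\Big|\le\mathbb E\big[W\|\alpha\|_2^2\big]\le5D\ell\,\Delta^2\,\mathbb EW^3=O(\Delta^2D\ell).$$

By Cauchy–Schwarz, the derivative (7) is $O(\Delta\sqrt{D\ell})$, uniformly in $\tau$. Integrating over $\tau\in[0,1]$ completes the proof. ∎
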